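# How long is the interval of consistency of the empirical characteristic function under $k$-wise independence?

Claude

*Autonomous unpublished manuscript*

### Introduction, results, and discussion

Consider random vectors $X_1,X_2,\dots$ in $\mathbf R^d$, all having the distribution function $F$ and the characteristic function $C$, and put

$$C_n(t)=\frac1n\sum_{j=1}^n e^{i\langle t,X_j\rangle},\qquad \Delta_n(T)=\sup_{|t|\le T}|C_n(t)-C(t)|.$$

For independent observations, the first results on expanding balls, due to FEUERVERGER and MUREIKA [8] and CSÖRGŐ [5], allowed radii $T_n$ slightly below $n^{1/(2d)}$. CSÖRGŐ and TOTIK [6] then proved that $\Delta_n(T_n)\to0$ almost surely whenever $\log T_n=o(n)$, and that this condition is necessary if $C$ vanishes at infinity. Later bounds, such as those of [13] and [3], rest on independence or on rapid mixing.

On a fixed ball much less is needed: by ETEMADI's strong law [7], pairwise independence suffices. This suggests asking how much length each further degree of independence gives. Call the sequence *$k$-wise independent* if any $k$ of its terms are independent. Throughout, $k\ge2$ is fixed, $T_n\ge1$, and

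$$h=\lfloor k/2\rfloor .$$

**Theorem 1.** *Let $X_1,X_2,\dots$ be $k$-wise independent with an arbitrary common distribution. If $T_n=o(n^{h/d})$, then $\Delta_n(T_n)\to0$ in probability. If $T_n=O(n^\gamma)$ with $\gamma<h/d$, then the convergence is almost sure.*

**Theorem 2.** *Let $F$ be absolutely continuous, let $0<\varepsilon<1$, and suppose that*

$$\limsup_{n\to\infty}\frac{\log T_n}{\log n}>\frac hd .$$

*Then there is a $k$-wise independent sequence with common distribution $F$ for which*

$$\limsup_{n\to\infty}P\{\Delta_n(T_n)\ge\varepsilon\}>0,\qquad \limsup_{n\to\infty}\Delta_n(T_n)\ge\varepsilon\quad\text{almost surely}.$$

Thus the critical exponent is $\lfloor k/2\rfloor/d$ for both kinds of convergence. The dimension, which plays no role in the theorem of [6], now enters the answer. Passing from an even $k$ to the next odd number does not change the exponent.

Theorem 1 is a routine moment estimate, and the substance of the paper is Theorem 2. For a single average, deviations of constant size are known to occur with probability of order $n^{-h}$ (see [14]). The difficulty is to make such deviations occur at about $n^h$ different frequencies on nearly disjoint events, although all these frequencies act on the same sample.

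The usual constructions fall short of this. Let $d=1$, take a prime $p\in[n,2n]$ and independent uniform variables $U_0,\dots,U_{k-1}$, and put, in the manner of JOFFE [10],

$$X_j=U_0+\sum_{l=1}^{k-1}(j^l\bmod p)\,U_l\pmod 1,\qquad j\le n.$$

These variables are uniform and $k$-wise independent. Dirichlet's theorem, used as in [6], gives a positive integer $t=O(n^{k-1})$ with $|C_n(2\pi t)|\ge1/2$. This is the right exponent only for $k=2$. For Walsh functions in place of exponentials, the exponent $h$ follows at once from binary BCH codes, as in [1]. To transfer that argument to the real line through digit expansions one would need equally good codes over large alphabets, and we know of none (cf. [16]).

Our construction is a mixture. A sample biased at a random frequency has too many solutions of equations such as $x_1+\dots+x_h=x_{h+1}+\dots+x_{2h}$. We cancel the surplus with samples having too few, derived from the sets of BOSE and CHOWLA [4]. Balancing a surplus of collisions against a deficit is a device familiar from hashing [15]. Here the cancellation has to be exact for all linear systems at once. This requires a convexity argument, and also a proof that a typical Bose–Chowla set has few solutions of any *pair* of equations with small coefficients (Lemma 1). The latter adapts the classical tangent-space count for families of curves on a surface (cf. [2]).

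We do not settle the boundary range $T_n=n^{h/d+o(1)}$. In particular, for $k\ge3$ we do not know whether consistency can already fail with $T_n=O(n^{h/d})$.

### Proofs

We write $e(x)=e^{2\pi ix}$, and $\|\cdot\|$ denotes the maximum norm.

**Theorem 1.** Given $\varepsilon>0$, choose $\rho>0$ with $E\min(2,\rho|X_1|)<\varepsilon$. Let $\mathcal N(T)$ be a $\rho$-net of the ball $|t|\le T$ with $O(T^d)$ points. By [7], almost surely for all large $n$ and all $T\ge 1$,

$$\Delta_n(T)\le\max_{t\in\mathcal N(T)}|C_n(t)-C(t)|+2\varepsilon .$$

The moment $E|C_n(t)-C(t)|^{2h}$ is the same as under independence, so it is $O(n^{-h})$ uniformly in $t$. Hence the maximum exceeds $\varepsilon$ with probability $O(T^dn^{-h})$, which proves the first assertion.

For the second, apply this bound and the Borel–Cantelli lemma along $n_i=\lfloor(1+\varepsilon)^i\rfloor$, with $T=\max_{n\le n_{i+1}}T_n$. For $n_i\le n\le n_{i+1}$ use $|C_n-C_{n_i}|\le2(n-n_i)/n$.

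**Theorem 2.** It is enough to treat $k=2h+1$. We deduce the theorem from the following finite statement.

**Proposition.** *Let $k=2h+1\ge3$ and $0<\eta,\sigma<1/2$. For every sufficiently large integer $R$ there is a $\delta>0$ with the following property. If $n$ is large and $p$ is a prime with*

$$n^{h+\eta}\le p^R\le2^Rn^{h+\eta},$$

*then there are $k$-wise independent vectors $Y_1,\dots,Y_n$, uniform in $\mathbf F_p^R$, such that with probability at least $\delta$ some $s\in\mathbf Z^R$ with $0<\|s\|\le\sigma p/R$ satisfies*

$$\frac1n\sum_{j=1}^n\cos\frac{2\pi\langle s,Y_j\rangle}{p}\ge1-\sigma. \tag{1}$$

Assume this for the moment. Take $\sigma=(1-\varepsilon)/13$, take $\eta$ such that $T_n\ge n^{(h+2\eta)/d}$ infinitely often, and take $R=dR'$. Choose a rapidly increasing sequence $n_i$ among these $n$, with corresponding primes $p_i$. Let $(Y^{(i)}_j)_{j\le n_i}$ be independent systems given by the Proposition, continued for $j>n_i$ by independent uniform vectors.

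Index the coordinates of $Y_j^{(i)}$ by pairs $(a,l)$, $a\le d$, $l\le R'$, and regard them as digits $0,\dots,p_i-1$. With $M_0=1$ and $M_i=M_{i-1}p_i^{R'}$, put

$$U_{j,a}=\sum_{i\ge1}\frac1{M_{i-1}}\sum_{l=1}^{R'}Y^{(i)}_{j,(a,l)}\,p_i^{-l}.$$

The vectors $U_j$ are uniform in $[0,1]^d$ and $k$-wise independent.

Let $A_i$ be the event of the Proposition for the $i$-th system. On $A_i$ define $\tau_a=M_{i-1}\sum_ls_{(a,l)}p_i^{l-1}$. Then $\tau$ is a nonzero integer vector with $\|\tau\|\le M_i$. Modulo 1, the number $M_{i-1}p_i^{l-1}U_{j,a}$ is within $1/p_i$ of $Y^{(i)}_{j,(a,l)}/p_i$. Hence $\langle\tau,U_j\rangle$ is within $\sigma$ of $\langle s,Y^{(i)}_j\rangle/p_i$, and

$$\Big|\frac1{n_i}\sum_{j\le n_i}e(\langle\tau,U_j\rangle)\Big|\ge1-8\sigma .$$

If $X$ has the absolutely continuous law $F$, then $KX\bmod1$ tends to the uniform law in total variation as the integer $K$ grows. Using independent auxiliary variables, we can therefore fix $K$ and construct $k$-wise independent $X_j$ with law $F$ such that $P\{KX_j\not\equiv U_j\}\le\sigma$. Then $|C(2\pi K\tau)|\le2\sigma$. By [7], the proportion of indices $j\le n$ with $KX_j\not\equiv U_j$ is eventually below $3\sigma/2$. Also $2\pi K|\tau|\le T_{n_i}$ if the $n_i$ increase fast enough.

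So, almost surely for large $i$, the event $A_i$ implies $\Delta_{n_i}(T_{n_i})\ge1-13\sigma$. The $A_i$ are independent and have probability at least $\delta$, and the theorem follows.

We turn to the Proposition. Put $G=\mathbf F_p^R$ and $N=p^R$. We write $A\lesssim B$ if $|A|\le p^cB$ for all large $n$, where $c$ depends on $k$ only and *not on $R$*. Finitely many such exponents occur, and we take $R$ so large that $p^cn^{-\eta/4}\to0$ for all of them.

A *sample* is an element $y$ of $G^n$. A *relation* on an index set $I$ is a nonzero $\lambda\in\mathbf F_p^I$ with $\sum\lambda_jy_j=0$. The set $I$ is *defective* if either $|I|\le h$ and it carries a relation, or $|I|\le k$ and it carries two linearly independent relations. A sample with no defective set is *clean*.

Let $\mathcal P_m$ be the set $(\mathbf F_p^*)^m$ taken modulo scalar multiplication. An *array* is a real function on $\bigcup_{h<m\le k}\mathcal P_m$ that is invariant under permutations of coordinates. It has $\lesssim1$ entries, and $\|\cdot\|_1$ denotes the sum of their absolute values. For $\lambda\in\mathcal P_m$, let $S_\lambda(y)$ be the number of ordered $m$-tuples of distinct indices with $\sum\lambda_iy_{j_i}=0$. Define the array $\Phi(y)$ by

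$$\Phi_\lambda(y)=\frac{N\,S_\lambda(y)}{n(n-1)\cdots(n-m+1)}-1 .$$

A *model* is an exchangeable sequence $Y_1,\dots,Y_{2n}$ in $G$ whose Fourier coefficients $\varphi(s_1,\dots,s_m)=Ee(\sum\langle s_i,Y_i\rangle/p)$, $m\le2k$, satisfy

$$\varphi\lesssim N^{-1}\ \text{ if the $s_i$ span a line},\qquad \varphi\lesssim N^{-2}\ \text{ if they span a larger space}. \tag{2}$$

These bounds will be uniform over all the models used. Expanding indicators in characters gives the following.

(3) *In a model, a given relation on at most $2k$ indices holds with probability $\lesssim N^{-1}$, and two given independent ones hold with probability $\lesssim N^{-2}$.*

The *array of the model* is

$$r_\lambda=N\,P\Big\{\sum_{i\le m}\lambda_iY_i=0\Big\}-1=\sum_{s\ne0}\varphi(\lambda_1s,\dots,\lambda_ms).$$

The simplest examples are the *biased models*. Choose $s$ uniformly from $G\setminus\{0\}$. Given $s$, let the $Y_j$ be independent with density $1+\sum_{\kappa\in\mathbf F_p^*}a_\kappa e(-\kappa\langle s,y\rangle/p)$, assumed real and nonnegative, relative to the uniform law. Then (2) holds, and

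$$r_\lambda=\sum_{\kappa\in\mathbf F_p^*}a_{\kappa\lambda_1}\cdots a_{\kappa\lambda_m},\qquad \|r\|_1\le\sum_{m\le k}\Big(\sum_\kappa|a_\kappa|\Big)^m. \tag{4}$$

Call an integer vector *balanced* if its coordinates sum to zero. A *sign pattern* is a balanced vector with entries $\pm1$. We shall establish three properties.

(i) *For every model there is a random clean sample $y$ with $\|E\Phi(y)-r\|_1=o(1)$. It is obtained from the first $n+o(n)$ terms by conditioning on an event of probability $1-o(1)$ and deleting $o(n)$ terms.*

(ii) *Given $\gamma>0$ and $R\ge R_0(k,\gamma)$, there is a model with $\|r\|_1=O(1)$ such that, for each even $m$ in $(h,k]$, the sign patterns in $\mathcal P_m$ have a common value $r_\lambda=-\beta_m$, and the sum of $|r_\lambda|$ over the rest of $\mathcal P_m$ is at most $\gamma\beta_m$. The numbers $\beta_m$ are positive and bounded away from zero as $n\to\infty$.*

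(iii) *There is a $\delta_*>0$, independent of $n$, such that for large $n$ every array $z$ with $\|z\|_1\le\delta_*$ equals $E\Phi(y)$ for some random clean sample $y$.*

**Proof of (i).** Take the first $n'=n+\lceil n^{1-3\eta/2}\rceil$ terms. By (3), the expected number of defective sets is

$$\lesssim n^h/N+n^k/N^2\lesssim n^{1-2\eta}.$$

Hence, outside an event $\mathcal E$ of probability $\lesssim n^{-\eta/2}$, some set $J$ of $n'-n$ indices meets all the defective sets. Condition on the complement of $\mathcal E$ and delete $J$.

Fix $\lambda\in\mathcal P_m$ and put $\bar S=n^m/N\ge2^{-R}n^{1-\eta}$. Let $S$ count the solutions before conditioning and deletion, and let $S_j$ count those involving the index $j$. Relations with different supports are independent, so (3) gives

$$ES^2\lesssim\bar S^2,\qquad E\sum_jS_j^2\lesssim\bar S+\bar S^2/n\lesssim n^{\eta-1}\bar S^2 .$$

By the Cauchy–Schwarz inequality, both $E(S;\mathcal E)$ and $E(\sum_{j\in J}S_j;\mathcal E^c)$ are $\lesssim n^{-\eta/4}\bar S$. Since $n'/n=1+O(n^{-\eta})$, we get $E\Phi_\lambda-r_\lambda\lesssim n^{-\eta/4}$. Summing over $\lambda$ proves (i).

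For (ii) we need two lemmas. In them $H\ge2$, and all constants depend on $k$ only.

**Lemma 1.** *Let $h\ge2$ and $m\le2k$. Let $\lambda,\mu\in\mathbf Z^m$ be balanced vectors of norm at most $H$, with no common zero coordinate, that form a basis of the lattice of all integer points of a plane. Let $q$ be a prime exceeding a suitable power of $H$. Consider pairs $(x,a)$ where $x\in\mathbf F_q^m$ has distinct coordinates and $a\in\mathbf F_{q^h}$ has degree $h$. At most $H^{O(1)}q^{\max(m-h,h)}$ of them satisfy*

$$\prod_i(a-x_i)^{\lambda_i}=\prod_i(a-x_i)^{\mu_i}=1.$$

*Proof.* Let $\mathbf F$ be the algebraic closure of $\mathbf F_q$, and put $U_1(z)=\prod(z-x_i)^{\lambda_i}$, $U_2(z)=\prod(z-x_i)^{\mu_i}$. Let $Z\subset\mathbf F^{m+h}$ consist of the points $(x,a_1,\dots,a_h)$ with distinct coordinates for which $U_1(a_j)=U_2(a_j)=1$ for all $j$. Each pair to be counted gives a point of $Z$, the $a_j$ being the conjugates of $a$. Each $x$ belongs to at most $mH$ pairs.

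By Bézout's inequality [9], the degrees of the components of $Z$ sum to at most $H^{O(1)}$, and projection does not increase degrees. An affine variety $V$ has at most $(\deg V)\,q^{\dim V}$ points over $\mathbf F_q$ [12]. It therefore suffices to prove that $\dim W\le\max(m-h,h)$ for every component $W$ of $Z$.

Regard the coordinates as elements of the function field $\mathbf K$ of $W$. The $\mathbf F$-derivations $\partial$ of $\mathbf K$ form a $\mathbf K$-vector space of dimension $\dim W$. The $a_j$ have degree less than $q$ over $\mathbf F(x)$ and so are separable. Hence $\partial$ is determined by the values $\partial x_i$. Extend it to $\mathbf K(z)$ by $\partial z=0$. With $\Pi=\prod(z-x_i)$, write

$$\frac{U_l'}{U_l}=\frac{g\,u_l}{\Pi},\qquad \frac{\partial U_l}{U_l}=\frac{A_l}{\Pi}\qquad(l=1,2),$$

where the numerators are polynomials of degree less than $m$, and $u_1,u_2$ are coprime. Since $\lambda,\mu$ are independent modulo $q$, the ratio $u_1/u_2$ has some degree $\ell\ge1$. Taking residues shows that $(A_1,A_2)$ determines $\partial$.

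At $z=x_i$ we have $(A_1,A_2)=-(\partial x_i)\,g\,(u_1,u_2)$. Differentiating $U_l(a_j)=1$ gives the same identity at $z=a_j$, with $\partial a_j$ in place of $\partial x_i$. Thus

$$\Omega=A_1u_2-A_2u_1$$

has degree less than $m+\ell$ and has $m+h$ prescribed zeros. It therefore lies in a space of dimension $\max(\ell-h,0)$. If $\Omega=0$, then $(A_1,A_2)$ is a polynomial multiple of $(u_1,u_2)$, which leaves at most $m-\ell$ dimensions. So $\dim W\le m-h$ when $\ell\ge h$.

Suppose now that $\ell<h$. Then $\Omega=0$ for every $\partial$. This means that for some $\psi\in\mathbf K(z)$ the derivation $\partial-\psi\,d/dz$ annihilates both $U_1$ and $U_2$. Let $\Psi(U_1,U_2)=0$ be their irreducible equation over $\mathbf K$, normalised to have one coefficient equal to 1. We obtain $(\partial\Psi)(U_1,U_2)=0$, whence $\partial\Psi=0$. So all coefficients of $\Psi$ are $q$-th powers in $\mathbf K$.

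On the other hand $\deg\Psi\le2mH$. By Cramer's rule, the coefficients of $\Psi$ are therefore ratios of polynomials in $x$ of degree at most $H^{O(1)}$. A nonconstant coefficient, restricted to a general curve section of $W$, would have degree at least $q$ and also at most $H^{O(1)}$. This is impossible, so $\Psi$ has its coefficients in $\mathbf F$.

Specialising $x$ and applying Lüroth's theorem shows that the curve $\Psi=0$ is rational. Hence $U_l=V_l(f)$ for some nonconstant $f\in\mathbf K(z)$ and rational functions $V_1,V_2$ over $\mathbf F$. Let $\Sigma$ be the set of zeros and poles of $V_1$ and $V_2$ on the projective line. Then $f^{-1}(\Sigma)=\{x_1,\dots,x_m\}$, and $|\Sigma|\ge3$ because $\lambda,\mu$ are independent.

If $|\Sigma|=3$, we may take $\Sigma=\{0,1,\infty\}$. The divisors of $f$ and $f-1$ then span the same plane as $\lambda$ and $\mu$. By the basis assumption, $f=cU_1^\alpha U_2^\beta$ with integers $\alpha,\beta$ and $c\in\mathbf K$. Thus $f(a_1)=\dots=f(a_h)$, and $\deg f\ge h$. But $u_1/u_2$ is a nonconstant rational function of $f$, so $\ell\ge h$, a contradiction.

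Therefore $|\Sigma|\ge4$. Two points of $\Sigma$, which we may take to be $0$ and $\infty$, together have at most $m/2$ preimages. Also $f(\infty)\in\mathbf F^*$, since $V_1(f(\infty))=1$ and $f(\infty)\notin\Sigma$. So $f$ is defined over the field generated over $\mathbf F$ by these preimages. All the $x_i$ and $a_j$ are algebraic over that field. Hence $\dim W\le m/2\le\max(m-h,h)$. ∎

**Lemma 2.** *If the prime $q$ exceeds a suitable power of $H$, there is a set $B$ of at least $q/2$ integers in $[0,q^h)$ with the following properties. Let $b=(b_1,\dots,b_m)$, $m\le2k$, be drawn from $B$ without replacement. Then*

(a) *$\langle\lambda,b\rangle\ne0$ for every sign pattern $\lambda$ with $m\le2h$;*

(b) *$P\{\langle\lambda,b\rangle=0\}=O(\|\lambda\|^{2k+1}q^{-h})$ for all nonzero balanced $\lambda$;*

(c) *$P\{\langle\lambda,b\rangle=\langle\mu,b\rangle=0\}\le H^{O(1)}q^{-2h}$ for independent balanced $\lambda,\mu$ of norm at most $H$.*

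*Proof.* For $h=1$ take $B=\{0,\dots,q-1\}$. For $h\ge2$, choose $a$ uniformly among the elements of degree $h$ in $\mathbf F_{q^h}$; there are at least $q^h/2$ of them. Following [4], let $B_a\subset[0,q^h-1)$ consist of the discrete logarithms of $a-x$, $x\in\mathbf F_q$. An equation $\langle\lambda,b\rangle=0$ implies $\prod(a-x_i)^{\lambda_i}=1$. Two different monic polynomials of the same degree $\le h$ cannot agree at $a$, and this gives (a).

For fixed $x$, the last equation has at most $m\|\lambda\|$ solutions $a$. So the sum

$$\sum_{m\le2k}\ \sum_\lambda\|\lambda\|^{-2k-1}q^h\,P\{\langle\lambda,b\rangle=0\mid a\},$$

taken over nonzero balanced $\lambda$, has bounded mean.

There are at most $H^{O(1)}$ pairs in (c). For each pair, drop the common zero coordinates, and pass to a basis of norm at most $H^{O(1)}$ for the integer points of its span. This does not change the condition on the integer vector $b$. If $m$ coordinates remain, Lemma 1 bounds the mean number of solutions by $H^{O(1)}q^{\max(m-2h,0)}$.

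By Markov's inequality, some $a$ satisfies (b) and all these bounds, with larger constants. Delete from $B_a$ the at most $H^{O(1)}$ elements that occur in solutions with $m<2h$. The remaining set has the required properties. ∎

**Proof of (ii).** Choose a prime $q$ such that $\zeta=N/q^h$ lies in $[2^{-h}\zeta_0,\zeta_0]$, where the constant $\zeta_0\le1$ will be fixed last. Let $B$ be given by Lemma 2 with $H=p$. For large $R$ and $n$ the lemma applies, and $|B|\ge2n$.

Call $t\in\mathbf Z^R$ *short* if $\|t\|<p/2$. The short vectors represent the elements of $G$, and a plane contains at most $p^2$ of them. Put $L=2hq^h$ and

$$D=\{\beta t:\ t\text{ short and primitive},\ \beta\in\mathbf Z,\ 0<|\beta|\le hq^h\},$$

$$w(\theta)=\Big(1-\frac1L\sum_{v\in D}e(\langle v,\theta\rangle)\Big)^2,\qquad\theta\in(\mathbf R/\mathbf Z)^R.$$

Then $w\ge0$ and $1\le\hat w(0)\le2$. For $v\ne0$ write $\hat w(v)=w_1(v)+w_2(v)$, where $L^2w_2(v)$ is the number of representations $v=v'+v''$ by non-parallel $v',v''\in D$. A line through the origin contains at most $L$ points of $D$, so

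$$|w_1|\le2/L,\qquad w_1\le-1/L\ \text{ on }D. \tag{5}$$

Moreover, $w_1$ vanishes off the lines spanned by short vectors. The number $L^2w_2(v)$ is at most the number of pairs of short vectors, neither parallel to $v$, that span a plane containing $v$. This is at most $p^2N$. In particular $\hat w(v)\lesssim N^{-1}$ for $v\ne0$.

We now define the model. Independently, draw $b_1,\dots,b_{2n}$ from $B$ without replacement, draw $\theta$ with density $w/\hat w(0)$, and draw $\theta_0$ uniformly from the torus. Given these, let the $Y_j$ be independent with

$$P\{Y_j=y\}=\frac1N\sum_{t\text{ short}}f(t)\,e(\langle t,\theta_0+b_j\theta-y/p\rangle),$$

where

$$f(t)=\prod_{l\le R}f_0(t_l),\qquad f_0(x)=\Big(1-\frac{2|x|}{p+1}\Big)_+ .$$

This is a probability distribution because the Fejér kernel is nonnegative. For short $t_1,\dots,t_m$, the coefficient $\varphi(t_1,\dots,t_m)$ vanishes unless $\sum t_i=0$, and then

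$$\varphi(t_1,\dots,t_m)=\frac{f(t_1)\cdots f(t_m)}{\hat w(0)}\,E\hat w(v),\qquad v=\sum b_it_i. \tag{6}$$

Each coordinate of $v$ is a balanced linear form in $b$. If the $t_i$ are not all zero, (b) gives $P\{v=0\}\lesssim N^{-1}$, and hence $\varphi\lesssim N^{-1}$. We claim that

$$\varphi(t_1,\dots,t_m)\lesssim N^{-2}\quad\text{if the $t_i$ have rank at least 2 over }\mathbf Q. \tag{7}$$

Indeed, two of the coordinate forms are now independent, so $P\{v=0\}\lesssim N^{-2}$ by (c). Call $v\ne0$ *low* if it is parallel to an integer vector of norm at most $p^4$. If $v$ is low, one of $\lesssim1$ nonzero integer combinations of those two forms vanishes, with coefficients at most $p^4$. By (b) this has probability $\lesssim N^{-1}$, so the low vectors contribute $\lesssim N^{-2}$ to (6). Two different planes spanned by short vectors can meet only in zero or in low vectors. Thus every remaining $v$ lies in at most one such plane, and $|\hat w(v)|\le p^4L^{-2}$. This proves (7), and with it (2).

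Next we estimate the array. Each tuple of nonzero vectors spanning a line modulo $p$ contributes its Fourier coefficient to exactly one $r_\lambda$. There are $\lesssim N$ such tuples. By (7), those of rank at least 2 over $\mathbf Q$ contribute $o(1)$ in all. The other relevant tuples have the form $t_i=\nu_i\tau$, where $\tau\ne0$, and $\nu$ is balanced, primitive, has no zero coordinate, and is determined up to sign. They contribute to the entry of $\nu$ modulo $p$, and for them $v=\langle\nu,b\rangle\tau$.

For a given $m$, the total contribution of $w_2$ from these tuples is at most $L^{-2}$ times the number of $(m+2)$-tuples of short vectors spanning a plane. This number is $O_R(N^2)$ (cf. [11]). To see this, note that the $R$ rows of such a tuple span a rational plane in $\mathbf R^{m+2}$. If the integer lattice of that plane has determinant $\Theta$, each row has $O(p^2/\Theta)$ possible values. By Plücker coordinates, there are $O(\Theta^{c})$ rational planes with determinant at most $\Theta$, where $c=c(k)$. So the sum of $\Theta^{-R}$ over all planes converges for large $R$. Thus $w_2$ contributes $O_R(\zeta^2)$.

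For the remaining terms put

$$W=\sum_{\tau\ne0}f(\tau)^m\sim\frac{N}{(m+1)^{R}},\qquad W_\nu=\sum_{\tau\ne0}\prod_if(\nu_i\tau).$$

Let $\nu$ be any integer vector with no zero coordinate and with $\|\nu\|\ge2$. If $\|\nu\|>p/2$, then $W_\nu=0$. Otherwise, for large $p$,

$$\sum_{x\in\mathbf Z}\prod_if_0(\nu_ix)\le\min\Big(\vartheta,\frac{k+2}{\|\nu\|}\Big)\sum_{x\in\mathbf Z}f_0(x)^m$$

with some $\vartheta=\vartheta(k)<1$. This follows on bounding the product by $f_0(2x)f_0(x)^{m-1}$ and by $f_0(\|\nu\|x)$. Taking $R$-th powers and summing over these $\nu$, we get for large $p$

$$\sum_{\|\nu\|\ge2}\|\nu\|^{2k+1}W_\nu\le\epsilon_RW,\qquad\text{where }\epsilon_R\to0\text{ as }R\to\infty. \tag{8}$$

By (b), (5) and (8), the $\nu$ other than sign patterns contribute, through $v=0$ and through $w_1$, a total of $O(\epsilon_RW/L)$. The implied constant depends on $k$ only.

If $\nu$ is a sign pattern, then $m\le2h$, so $v\ne0$ by (a), and $v\in D$ whenever $\tau$ is primitive. The non-primitive $\tau$ account for at most $\epsilon_RW$ of the sum $W$, by the terms $\nu=(j,\dots,j)$ in (8). When $\epsilon_R\le1/6$, it follows from (5) and (6) that $w_1$ contributes between $-2W/L$ and $-W/(4L)$ to the entry of a sign pattern. These entries are equal by exchangeability.

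Finally, $W/L\sim(m+1)^{-R}\zeta/(2h)$. Taking first $R$ large, then $\zeta_0$ small, and then $n$ large, we obtain (ii).

**Proof of (iii).** Let $c$ be an array with $\max|c|=1$. By (i) and the separation theorem, it suffices to find a model with $\langle c,r\rangle\le-2\delta_*$, where $\delta_*$ depends on neither $c$ nor $n$. Let $M_m$ be the maximum of $|c|$ on $\mathcal P_m$, and let $\langle c,r\rangle_m$ be the part of the inner product coming from $\mathcal P_m$.

We first show that, for suitable constants $A\ge\alpha>0$, each $m$ admits a model with

$$\|r\|_1\le A,\qquad\langle c,r\rangle_m\le-\alpha M_m. \tag{9}$$

Let $\omega$ be a probability distribution on $\mathbf F_p^*$, and let $\kappa_1,\kappa_2,\dots$ be independent with law $\omega$. For real $x$, consider the biased model with $a_\kappa=\frac12(\omega_\kappa e^{ix}+\omega_{-\kappa}e^{-ix})$. By (4), it has $\|r\|_1\le k$, and $\langle c,r\rangle_m$ equals

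$$\Gamma(x)=\sum_{\lambda\in(\mathbf F_p^*)^m}c(\lambda)\prod_ia_{\lambda_i}=2^{-m}\sum_{\nu\in\{\pm1\}^m}e^{ix\sum\nu_i}\,Ec(\nu_1\kappa_1,\dots,\nu_m\kappa_m).$$

Pick $\lambda$ with $|c(\lambda)|=M_m$, and restrict $\omega$ to the at most $2k$ points $\pm\lambda_i$. As a form in the $a_\kappa$, the function $\Gamma$ has a coefficient of modulus at least $M_m$. At $x=\pi/4$ the linear substitution $\omega\mapsto a$ is invertible. By equivalence of norms on forms of bounded degree in boundedly many variables, some $\omega$ gives $|\Gamma(\pi/4)|\ge c_kM_m$, with $c_k>0$.

Let $\bar\Gamma$ be the mean of $\Gamma$ over a period. On real trigonometric polynomials of degree at most $k$, the functional $\max(-\min\Gamma,\bar\Gamma)$ is continuous, positively homogeneous, and positive except at zero. Hence, for this $\omega$,

$$\max(-\min\Gamma,\ \bar\Gamma)\ge\gamma M_m,\qquad\gamma=\gamma(k)>0 .$$

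If $-\min\Gamma\ge\gamma M_m$, a biased model gives (9). This is always the case for odd $m$, since then $\bar\Gamma=0$.

Otherwise $m$ is even and $\bar\Gamma\ge\gamma M_m$. Take the model of (ii) for this $\gamma$, with array $r^0$, and replace each $Y_j$ by $Y_j/\kappa_j$. This preserves (2) and does not increase the norm of the array. The new array satisfies

$$\langle c,r\rangle_m=\sum_{\nu\in\mathcal P_m}r^0_\nu\,Ec(\nu_1\kappa_1,\dots,\nu_m\kappa_m)\le-2^{m-1}\beta_m\bar\Gamma+\gamma\beta_mM_m\le-\gamma\beta_mM_m .$$

Thus (9) holds in both cases.

It remains to control the other values of $m$. Put $\delta_k=1$, and define successively

$$u_m=\frac{\alpha\delta_m}{3A},\qquad\delta_{m-1}=u_m^{m+1}\qquad(m=k,\dots,h+1).$$

Let $m$ be the least index with $M_m\ge\delta_m$. In the model (9) for this $m$, keep each term independently with probability $u=u_m$, and replace the other terms by independent uniform vectors. This preserves (2) and multiplies the entries on $\mathcal P_j$ by $u^j$. For the resulting model,

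$$\langle c,r\rangle\le A\delta_{m-1}-\alpha\delta_mu^m+Au^{m+1}=-A\delta_{m-1}\le-A\delta_h .$$

This proves (iii).

**Completion of the proof of the Proposition.** Independent samples are not always clean, so their defective configurations must be put back with exactly the right frequencies. Let $P_0$ be the uniform law on $G^n$. Let $\mathcal G$ be the set of samples with no defective set of size less than $k$, and let $P_1$ be the restriction of $P_0$ to the complement of $\mathcal G$. Its mass is $\lesssim n^{-\eta}$. The second moment bound in the proof of (i) gives

$$\int\|\Phi\|_1\,dP_1=o(1).$$

For a sample in $\mathcal G$, the relations on a $k$-set form a space of dimension at most 2. Otherwise there would be two independent relations on $k-1$ indices. Call each two-dimensional space $\Lambda$ that occurs in this way, taken up to permutation of coordinates, a *type*. There are $\lesssim1$ types. Under $P_0$, the expected number of $k$-sets of a given type is $O(n^k/N^2)=O(n^{1-2\eta})$.

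For each type $\Lambda$ we construct a sample $y^\Lambda\in\mathcal G$ with $\|\Phi(y^\Lambda)\|_1\lesssim1$ that has at least $n^{1-\eta}/2$ sets of type $\Lambda$ and no set of any other type. Start with $2n$ indices and form $M=\lfloor n^{1-\eta}\rfloor$ disjoint blocks of size $k$. Independently, fill each block uniformly subject to the relations $\Lambda$, and fill the other places uniformly.

The blocks are defective by design. On any other set of at most $k$ indices, the forced relations have dimension at most 1, since each needs $h+1$ indices from a single block and $2h+2>k$. Only $O(Mn^h)$ such sets have a forced relation. Hence the expected number of defective sets, other than blocks with relation space exactly $\Lambda$, is

$$\lesssim n^h/N+n^k/N^2+Mn^h/N\lesssim n^{1-2\eta},$$

and so is $o(M)$. Also $ES_\lambda=O(M+n^m/N)\lesssim n^m/N$ for $m>h$. By Markov's inequality, some realisation satisfies all these bounds. Delete one index from each unwanted defective set, and then delete indices outside the blocks until $n$ remain. This gives $y^\Lambda$.

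Give each $y^\Lambda$ the mass that reproduces the integral over $\mathcal G$, with respect to $P_0$, of the number of sets of type $\Lambda$. This mass is $O(n^{-\eta})$. The resulting measure $P_2$ has total mass $o(1)$, and $\int\|\Phi\|_1\,dP_2=o(1)$.

Next take the biased model whose density is a Fejér kernel of fixed degree with $a_1\ge1-\sigma/2$. Let $P_3$ be the law of the clean sample derived from it by (i). By (4), $\|\int\Phi\,dP_3\|_1=O(1)$. By Chebyshev's inequality, with $P_3$-probability $1-o(1)$ the inequality (1) holds for some nonzero $s\in G$.

If $\delta'>0$ is a small enough constant, (iii) provides a law $P_4$ on clean samples such that

$$P^*=P_1+P_2+\delta'P_3+\delta''P_4\quad\text{satisfies}\quad\int\Phi\,dP^*=0=\int\Phi\,dP_0 .$$

Here $\delta''=1-\delta'-o(1)$ makes the total mass 1. Draw a sample from $P^*$, permute it uniformly at random, and apply one uniformly random element of $GL_R(\mathbf F_p)$ to all its terms. Call the result $Y_1,\dots,Y_n$.

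The signed measure $P^*-P_0$ is carried by $\mathcal G$. Consider the signed measure it induces on the relation space of a random ordered $k$-tuple of distinct indices. This vanishes on two-dimensional spaces by the choice of $P_2$. It then vanishes on one-dimensional spaces because the integrals of $\Phi$ agree, and finally on the zero space because the total masses agree.

The orbit of a $k$-tuple under $GL_R(\mathbf F_p)$ is determined by its relation space. Therefore any $k$ of the $Y_j$ are jointly uniform on $G^k$.

Finally, with probability at least $\delta'/2$ the sample drawn from $P^*$ satisfies (1) for some $s\ne0$. The random linear map carries this $s$ to a uniform nonzero element of $G$. For large $p$, that element has a representative of norm at most $\sigma p/R$ with probability at least $(\sigma/R)^R$. The Proposition follows with $\delta=\frac12\delta'(\sigma/R)^R$, and Theorem 2 is proved. ∎

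### References

[1] N. ALON, L. BABAI and A. ITAI, A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms*, **7** (1986), 567–583.

[2] E. ARBARELLO and M. CORNALBA, Footnotes to a paper of Beniamino Segre, *Math. Ann.*, **256** (1981), 341–362.

[3] D. BELOMESTNY, Statistical inference for time-changed Lévy processes via composite characteristic function estimation, *Ann. Statist.*, **39** (2011), 2205–2242.

[4] R. C. BOSE and S. CHOWLA, Theorems in the additive theory of numbers, *Comment. Math. Helv.*, **37** (1962/63), 141–147.

[5] S. CSÖRGŐ, Multivariate empirical characteristic functions, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **55** (1981), 203–229.

[6] S. CSÖRGŐ and V. TOTIK, On how long interval is the empirical characteristic function uniformly consistent?, *Acta Sci. Math. (Szeged)*, **45** (1983), 141–149.

[7] N. ETEMADI, An elementary proof of the strong law of large numbers, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **55** (1981), 119–122.

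[8] A. FEUERVERGER and R. A. MUREIKA, The empirical characteristic function and its applications, *Ann. Statist.*, **5** (1977), 88–97.

[9] J. HEINTZ, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.*, **24** (1983), 239–277.

[10] A. JOFFE, On a set of almost deterministic $k$-independent random variables, *Ann. Probability*, **2** (1974), 161–162.

[11] Y. R. KATZNELSON, Integral matrices of fixed rank, *Proc. Amer. Math. Soc.*, **120** (1994), 667–675.

[12] G. LACHAUD and R. ROLLAND, On the number of points of algebraic sets over finite fields, *J. Pure Appl. Algebra*, **219** (2015), 5117–5136.

[13] M. H. NEUMANN and M. REISS, Nonparametric estimation for Lévy processes from low-frequency observations, *Bernoulli*, **15** (2009), 223–248.

[14] R. PELED, A. YADIN and A. YEHUDAYOFF, The maximal probability that $k$-wise independent bits are all 1, *Random Structures Algorithms*, **38** (2011), 502–525.

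[15] M. PĂTRAȘCU and M. THORUP, On the $k$-independence required by linear probing and minwise independence, *ACM Trans. Algorithms*, **12** (2016), Article 8.

[16] S. YEKHANIN and I. DUMER, Long nonbinary codes exceeding the Gilbert–Varshamov bound for any fixed distance, *IEEE Trans. Inform. Theory*, **50** (2004), 2357–2362.
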